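\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A short proof of minimax efficiency in quantum homodyne tomography
with ideal detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homodyne measurements on $n$ copies of a state of light produce a sample from the
Radon transform of its Wigner function. Gu\c{t}\u{a} and Artiles determined the
asymptotic minimax risk, including the constant, for estimating a very smooth
Wigner function at a point from such data. We give a short, self-contained proof
of their result. The hardest parametric family is a mixture of a thermal state
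with even and odd Schr\"odinger cat states. It is therefore physical by
construction, and its Fisher information is bounded by one application of
Plancherel's identity. No special functions or estimates of density matrix
elements are needed.
\end{abstract}

\section{Introduction}

The state of a pulse of light can be described by its Wigner function, a real
function $W$ on the plane which behaves in many ways like a probability density
but may be negative. Quantum homodyne tomography \cite{VR,Leonhardt} gives access
to its marginals: for each pulse one picks a direction at random and observes one
draw from the marginal of $W$ in that direction. The task is to recover $W$ from
$n$ such observations.

For a statistician this is the inverse problem of positron emission tomography,
with a different parameter space. Cavalier \cite{Cavalier} found the exact
asymptotics of the pointwise minimax risk for probability densities whose Fourier
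transform decays exponentially. Gu\c{t}\u{a} and Artiles \cite{GA} showed that
the same rate $(\log n)^3/n$ and the same constant hold for Wigner functions.
The lower bounds of \cite{BGA,LMP} concern noisy detectors, where the rates are
different.

The difficulty in \cite{GA} is that every member of the hardest parametric family
must come from a positive operator. The authors keep Cavalier's perturbation and
add it to a heavy-tailed state obtained from Mehler's formula. They check
positivity eigenvalue by eigenvalue, using the differential equation and the
asymptotics of the Laguerre polynomials together with an estimate from
\cite{BGA}. The Fisher information then requires tail bounds for the marginal
density and two of its derivatives, and several steps rest on lemmas of
\cite{Cavalier}.

We use a perturbation for which none of this is necessary. The Wigner function of
a Schr\"odinger cat state consists of two Gaussian bumps and an interference
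fringe $\pm\pi^{-1}e^{-|\zeta|^2}\cos\langle w,\zeta\rangle$, whose sign and
frequency $w$ are at our disposal. Averaging over $w$ builds a sharp peak at the
origin, and moving weight between the two signs changes the height of the peak
without leaving the set of states. The bumps are smooth and nonnegative, so they
do no harm. Moreover, the peak has a Gaussian envelope, so a Gaussian can serve as
the base state.

The overall scheme is that of \cite{Cavalier,GA}: the van Trees inequality
\cite{GL} is applied to a perturbation which gives weight $|w|$ to frequencies up
to about $\log n/(2\beta)$. Even and odd cat states go back to \cite{DMM}, their
Wigner functions are textbook material \cite{Leonhardt}, and cat states are used
as numerical examples in \cite{BGA,LMP}. Related devices occur in lower bounds
for other quantum estimation problems. Coroi and Oh \cite{CO} use states whose
characteristic function has Gaussian side peaks, and Xu \cite{Xu} varies the
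coherence between two number states. What we add is the use of mixtures of cat
states to obtain the exact constant.

Section~\ref{sec.model} describes the model. Section~\ref{sec.main} contains both
theorems of \cite{GA}, the upper bound with a uniform remainder and the lower
bound under a weaker assumption. Three short lemmas are proved in
Section~\ref{sec.lemmas}.

\section{Wigner functions and homodyne data}\label{sec.model}

We write $\widetilde f(w)=\int f(\zeta)e^{-i\langle w,\zeta\rangle}d\zeta$ for
the Fourier transform. Let $\mathbf Q$ be multiplication by $x$ and
$\mathbf P=-i\,d/dx$ on $L_2(\R)$. A trace class operator $\rho$ determines a
function $W_\rho$ on $\R^2$ through
\[
\widetilde W_\rho(w)=\Tr\big(\rho\, e^{-iw_1\mathbf Q-iw_2\mathbf P}\big).
\]
We call $W_\rho$ \emph{admissible} if $\rho\geq0$. It is a \emph{Wigner function}
if in addition $\widetilde W_\rho(0)=\Tr\rho=1$, and then
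$|\widetilde W_\rho|\le1$. Since $\rho\mapsto W_\rho$ is linear, nonnegative
combinations of admissible functions are admissible. The same holds for averages,
with respect to a probability measure, over a continuous family of positive
operators with bounded traces.

For the rank one operator $\rho=|\psi\rangle\langle\psi|$ the definition reads
\begin{equation}\label{eq.pure}
W_\rho(q,p)=\frac1\pi\int\psi(q+y)\overline{\psi(q-y)}\,e^{-2ipy}\,dy .
\end{equation}
The vacuum $\psi(x)=\pi^{-1/4}e^{-x^2/2}$ gives
\[
G(\zeta)=\pi^{-1}e^{-|\zeta|^2},\qquad \widetilde G(w)=e^{-|w|^2/4}.
\]
The unitary map $\psi(x)\mapsto e^{iz_2x}\psi(x-z_1)$ translates \eqref{eq.pure}
by $z$. Hence translates of Wigner functions are Wigner functions.

The data are $n$ independent copies $(X_i,\Phi_i)$ of a pair $(X,\Phi)$. The angle
$\Phi$ is uniform on $[0,\pi]$. Given $\Phi=\phi$, the density of $X$ is the Radon
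transform $\cR[W](\cdot,\phi)$, the marginal of $W$ for the coordinate
$[\zeta,\phi]=\zeta_1\cos\phi+\zeta_2\sin\phi$. In Fourier terms,
\begin{equation}\label{eq.radon}
\cR[W](x,\phi)=\frac1{2\pi}\int\widetilde W(t\cos\phi,t\sin\phi)\,e^{itx}\,dt .
\end{equation}
Below $\widetilde W$ is always bounded and integrable. Thus \eqref{eq.radon}
converges absolutely for almost every $\phi$, and we use this version of the
density, which is continuous in $x$.

\section{The main results}\label{sec.main}

Fix $\beta,L>0$. Let $\cW(\beta,L)$ be the set of continuous Wigner functions with
\[
\|W\|_\beta^2:=\frac1{4\pi^2}\int_{\R^2}|\widetilde W(w)|^2e^{2\beta|w|}\,dw\le L .
\]
The risk at a point $z\in\R^2$ depends on $W$ through
\[
R_z(W)=\int_0^{2\pi}\cR[W]([z,\phi],\phi)\,d\phi
=2\int_0^{\pi}\cR[W]([z,\phi],\phi)\,d\phi ,
\]
which is denoted by $\cR^\#\cR[W](z)$ in \cite{GA}. Put
\[
r_n^2(W,z)=C^*R_z(W)\frac{(\log n)^3}{n},\qquad
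C^*=\frac{\pi}{3(4\pi\beta)^3}=\frac{1}{24\pi^2(2\beta)^3}.
\]
The estimator is the band-limited one of \cite{Cavalier,GA}. With
$T=\log n/(2\beta)$,
\[
\widehat W_n(z)=\frac1n\sum_{i=1}^nK(X_i-[z,\Phi_i]),\qquad
K(x)=\frac1{4\pi}\int_{-T}^{T}|t|\,e^{-itx}\,dt .
\]

Replacing $W$ by $W(\cdot+z)$ preserves $\cW(\beta,L)$, turns $R_z$ into $R_0$,
and corresponds to the invertible change of data $X_i\mapsto X_i-[z,\Phi_i]$.
In both proofs we may therefore take $z=0$.

\subsection{The upper bound}

\begin{theorem}\label{thm.upper}
There is a constant $M=M(\beta,L)$ such that for all $n\ge2$, $z\in\R^2$ and
$W\in\cW(\beta,L)$,
\[
\Big|\E_W\big[(\widehat W_n(z)-W(z))^2\big]-r_n^2(W,z)\Big|
\le M\,\frac{(\log n)^2}{n}.
\]
In particular, the risk is $r_n^2(W,z)(1+o(1))$ whenever $R_z(W)>0$.
\end{theorem}

\begin{proof}
Implied constants depend only on $\beta$ and $L$. Let
\[
\chi(t)=\E\, e^{-itX}=\frac1\pi\int_0^\pi\widetilde W(t\cos\phi,t\sin\phi)\,d\phi .
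\]
Polar coordinates and the Cauchy--Schwarz inequality give, for $u\ge0$,
\begin{equation}\label{eq.tail}
\int_{|t|\ge u}|t\chi(t)|\,dt
\le2\sqrt L\,\Big(\int_{|w|\ge u}e^{-2\beta|w|}dw\Big)^{1/2}
=O\big(\sqrt{1+u}\,e^{-\beta u}\big).
\end{equation}
Write $k(t)=|t|\mathbf 1_{\{|t|\le T\}}$. By Fourier inversion and
\eqref{eq.radon},
\[
W(0)=\frac1{4\pi}\int|t|\chi(t)\,dt,\qquad R_0(W)=\int\chi(t)\,dt,
\]
and by Fubini's theorem
\[
\E K(X)=\frac1{4\pi}\int k\chi,\qquad
\E K(X)^2=\frac1{16\pi^2}\int(k*k)\chi .
\]
Taking $u=T$ in \eqref{eq.tail} shows that the squared bias is $O(T/n)$. Taking
$u=0$ shows that $\E K(X)=O(1)$. The function $k$ is bounded by $T$ and has total
variation $4T$, so $k*k$ is Lipschitz with constant $4T^2$. Since
$(k*k)(0)=2T^3/3$, the case $u=0$ of \eqref{eq.tail} also gives
\[
\E K(X)^2=\frac{T^3}{24\pi^2}R_0(W)+O(T^2)=n\,r_n^2(W,0)+O(T^2).
\]
The risk is the squared bias plus $n^{-1}\operatorname{Var}K(X)$, and the theorem
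follows.
\end{proof}

\subsection{The lower bound}

For fixed $z$ and $\alpha_n>0$ let
$\cW(\beta,L,\alpha_n)=\{W\in\cW(\beta,L):R_z(W)\ge\alpha_n\}$.

\begin{theorem}\label{thm.lower}
For all $\beta,L>0$, all $z\in\R^2$ and every positive sequence $\alpha_n\to0$,
\[
\liminf_{n\to\infty}\ \inf_{U_n}\ \sup_{W\in\cW(\beta,L,\alpha_n)}
\E_W\bigg[\Big(\frac{U_n-W(z)}{r_n(W,z)}\Big)^2\bigg]\ge1,
\]
where $U_n$ ranges over all estimators based on $n$ observations.
\end{theorem}

If also $\alpha_n\log n\to\infty$, then by Theorem~\ref{thm.upper} the normalized
risk of $\widehat W_n(z)$ tends to $1$ uniformly on $\cW(\beta,L,\alpha_n)$, so
this estimator is minimax efficient. This includes the sequences considered in
\cite{GA}, which satisfy $\alpha_n(\log n)^{1/3}\to\infty$.

\begin{proof}
Let $n$ be large, and choose an amplitude $\eps$ and a frequency cut-off $S$ by
\[
\eps=\frac{(\log n)^2}{\sqrt n},\qquad S=\frac{\log n-6\log\log n}{2\beta}.
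\]
The properties we need are
\begin{equation}\label{eq.param}
S\sim\frac{\log n}{2\beta},\qquad \eps e^{\beta S}\to0,\qquad
\eps^{-2}=o(n/S^3).
\end{equation}

\medskip\noindent\emph{Construction of the family.}
For $\theta>1$ the thermal state $V(\zeta)=(\pi\theta)^{-1}e^{-|\zeta|^2/\theta}$
is a Gaussian average of translates of $G$, and hence a Wigner function. As
$\widetilde V(w)=e^{-\theta|w|^2/4}$, dominated convergence lets us fix $\theta$,
independently of $n$, so that $\|V\|_\beta<\sqrt L$.

Let $\xi$ be a random vector with density $3|w|/(2\pi S^3)$ on the disc
$|w|\le S$, and put
\begin{equation}\label{eq.Bg}
B(\zeta)=\E\,G(\zeta-\xi/2),\qquad
g(\zeta)=G(\zeta)\,\E\cos\langle\xi,\zeta\rangle .
\end{equation}
These are the averaged bumps and the averaged fringe of a cat state, and by
Lemma~\ref{lem.cat} both $B+g$ and $B-g$ are admissible. We have $\int B=1$, while
$\mu:=\int g=\E e^{-|\xi|^2/4}$ lies in $(0,1]$ and is $O(S^{-3})$. Our family is
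\[
W_c=(1-\eps-c\mu)V+\eps B+cg,\qquad |c|\le\eps .
\]

\medskip\noindent\emph{The family lies in the class.}
The coefficient of $V$ belongs to $[1-2\eps,1]$, and
\[
\eps B+cg=\frac{\eps+c}{2}(B+g)+\frac{\eps-c}{2}(B-g).
\]
So $W_c$ is admissible. Its integral is $1$, so it is a Wigner function.

Next, $|\widetilde B|\le\widetilde G$ and
$\widetilde g(w)=\E\,\widetilde G(w-\xi)$. A shift by $\xi$ changes the weight
$e^{\beta|w|}$ by a factor of at most $e^{\beta S}$, so Minkowski's inequality
gives
\[
\|W_c\|_\beta\le\|V\|_\beta+\eps(1+e^{\beta S})\|G\|_\beta .
\]
By \eqref{eq.param} this is less than $\sqrt L$ for large $n$.

The functions $V,B,g,W_c$ are rotation invariant Schwartz functions. Their Radon
transforms do not depend on $\phi$, and we denote them by $v,b,h,f_c$. Thus
\[
f_c=(1-\eps-c\mu)v+\eps b+ch,\qquad v(x)=(\pi\theta)^{-1/2}e^{-x^2/\theta}.
\]
The marginals of $G$ are bounded by $1$, so $0\le b\le1$ and $|h|\le1$ by
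\eqref{eq.Bg}. With $R:=2\pi v(0)>0$ we get, uniformly in $|c|\le\eps$,
\begin{equation}\label{eq.fc}
f_c\ge(1-2\eps)v,\qquad R_0(W_c)=2\pi f_c(0)=R+O(\eps).
\end{equation}
Hence the whole family lies in $\cW(\beta,L,\alpha_n)$ for large $n$.

\medskip\noindent\emph{The risk along the family.}
Since $\int h=\mu$, we have $\int(h-\mu v)^2/v=\int h^2/v-\mu^2$. By \eqref{eq.fc}
and Lemma~\ref{lem.info}, the Fisher information of one observation satisfies,
uniformly in $c$,
\[
\int\frac{(h-\mu v)^2}{f_c}\le\frac1{1-2\eps}\int\frac{h^2}{v}
\le I_n:=\frac{24\,(S+2)^3}{(1-2\eps)RS^6}\sim\frac{24}{RS^3}.
\]
The value $W_c(0)$ is an affine function of $c$ with slope
$\kappa=g(0)-\mu V(0)\to1/\pi$. By the van Trees inequality
(Lemma~\ref{lem.vt}) and \eqref{eq.param}, every estimator $U_n$ satisfies
\[
\sup_{|c|\le\eps}\E_{W_c}\big[(U_n-W_c(0))^2\big]
\ge\frac{\kappa^2}{nI_n+\pi^2\eps^{-2}}
\sim\frac{RS^3}{24\pi^2n}\sim C^*R\,\frac{(\log n)^3}{n}.
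\]
By \eqref{eq.fc} the last expression is $r_n^2(W_c,0)(1+o(1))$ uniformly in $c$,
which proves the theorem.
\end{proof}

\section{Technical lemmas}\label{sec.lemmas}

\begin{lemma}\label{lem.cat}
With $B$ and $g$ as in \eqref{eq.Bg}, the functions $B\pm g$ are admissible.
\end{lemma}

\begin{proof}
For $a\in\R^2$ let $e_a(x)=\pi^{-1/4}e^{-(x-a_1)^2/2+ia_2x}$. Then
\begin{align*}
e_a(q+y)\overline{e_a(q-y)}&=\pi^{-1/2}e^{-(q-a_1)^2-y^2+2ia_2y},\\
e_a(q+y)\overline{e_{-a}(q-y)}&=\pi^{-1/2}e^{-q^2-(y-a_1)^2+2ia_2q}.
\end{align*}
Integrating against $\pi^{-1}e^{-2ipy}dy$ gives $G(\zeta-a)$ and
$G(\zeta)e^{2i(a_2q-a_1p)}$ respectively, where $\zeta=(q,p)$. For the cat vectors
$\psi=(e_a\pm e_{-a})/\sqrt2$, which have squared norm at most $2$, formula
\eqref{eq.pure} therefore yields the admissible functions
\[
\tfrac12G(\zeta-a)+\tfrac12G(\zeta+a)\pm G(\zeta)\cos(2a_2q-2a_1p).
\]
Take $a=(-\xi_2,\xi_1)/2$ and average over $\xi$. By rotation invariance both $a$
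and $-a$ have the law of $\xi/2$, so the result is $B\pm g$.
\end{proof}

\begin{lemma}\label{lem.info}
The marginals $h$ of $g$ and $v$ of $V$ satisfy
\[
\int\frac{h^2}{v}\le\frac{24\,(S+2)^3}{RS^6},\qquad R=2\pi v(0).
\]
\end{lemma}

\begin{proof}
Integrating $g(x,y)$ over $y$ and inserting the density of $\xi$, we find
\[
h(x)=\frac{e^{-x^2}}{\sqrt\pi}\,\E\big[e^{-\xi_2^2/4}\cos(\xi_1x)\big]
=\frac{3e^{-x^2}}{\pi S^3}\int_{-S}^Sm(t)e^{itx}\,dt,
\]
where $m$ is the even function
\[
m(t)=\frac1{2\sqrt\pi}\int_{u^2\le S^2-t^2}\sqrt{t^2+u^2}\;e^{-u^2/4}\,du .
\]
From $\sqrt{t^2+u^2}\le|t|+|u|$ we get $0\le m(t)\le|t|+2$. Also
$e^{-2x^2}/v(x)\le1/v(0)=2\pi/R$, because $\theta>1$. By Plancherel's identity,
\[
\int\frac{h^2}{v}\le\frac{2\pi}{R}\cdot\frac{9}{\pi^2S^6}\cdot
2\pi\int_{-S}^S(|t|+2)^2\,dt\le\frac{24\,(S+2)^3}{RS^6}. \qedhere
\]
\end{proof}

The last lemma is a special case of the van Trees inequality. We include the
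standard proof \cite{GL} for completeness.

\begin{lemma}\label{lem.vt}
Let $f_c=f_0+c\dot f$, $|c|\le\eps$, be strictly positive probability densities
with $\int\dot f^2/f_c\le I$ for all $c$. Then every estimator $\hat c$ based on
$n$ independent observations satisfies
\[
\sup_{|c|\le\eps}\E_c\big[(\hat c-c)^2\big]\ge\frac1{nI+\pi^2\eps^{-2}} .
\]
\end{lemma}

\begin{proof}
By truncation we may assume $|\hat c|\le\eps$. Give $c$ the prior density
$\lambda(c)=\eps^{-1}\cos^2(\pi c/(2\eps))$ on $[-\eps,\eps]$. It vanishes at
$\pm\eps$ and satisfies $\int(\lambda')^2/\lambda=\pi^2\eps^{-2}$. Let $\E$ denote
expectation under the joint density $F=\lambda(c)\prod_if_c(x_i)$, and let
\[
D=\partial_c\log F=\frac{\lambda'(c)}{\lambda(c)}
+\sum_{i=1}^n\frac{\dot f(x_i)}{f_c(x_i)} .
\]
Integration by parts in $c$ gives $\E[(\hat c-c)D]=1$. Given $c$, the terms of the
sum are independent, and they are centred because $\int\dot f=0$. Hence
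$\E D^2\le\pi^2\eps^{-2}+nI$, and the Cauchy--Schwarz inequality gives
$\E(\hat c-c)^2\ge1/(nI+\pi^2\eps^{-2})$. The supremum over $c$ is at least this
average.
\end{proof}

\end{document}
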